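# The optimal trade-off between size and accuracy in generalized CUR decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized CUR (GCUR) decomposition approximates several matrices from one common set of column indices. We determine how many indices a polynomial-time algorithm needs in comparison with the best set. Suppose that $s$ common columns reproduce each of $\ell$ matrices to a given tolerance, with interpolation coefficients of norm at most $\eta$. For every integer $t\ge0$ we compute $O((t+1)\,\ell^{1/(t+1)}s)$ common columns whose errors are $O(\eta^t)$ times the tolerances. The constants depend neither on the dimensions nor on $s$. For fixed $t$ this number of columns is optimal up to a constant factor unless P = NP, even if the error factor may be a small multiple of $\eta^{t+1}$. For matrix pairs we find the exact threshold: $(1+\frac1{t+1}+\varepsilon)s$ columns suffice, and $(1+\frac1{t+1}-\varepsilon)s$ cannot be attained unless NP ⊆ BPP. The upper bound for pairs is a version of Edmonds' matroid intersection theorem for approximate rank, and its loss is sharp without any complexity assumption.

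## 1. Introduction

Data sets that are recorded on the same features are often analyzed together, and one would then like to describe all of them by one short list of features. For a single matrix this is the purpose of a CUR decomposition $A\approx CMR$, in which $C$ and $R$ consist of columns and rows of $A$; see, e.g., [21]. Gidisu and Hochstenbach [13] introduced the GCUR decomposition of a pair,

$$
A\approx A(:,J)\,M_A\,A(I_A,:),\qquad B\approx B(:,J)\,M_B\,B(I_B,:). \tag{1.1}
$$

Each matrix has its own rows and its own middle matrix, and only $J$ is shared. The same definition applies to $\ell$ matrices.

Suppose that $s$ common columns would be enough. Selecting columns for each matrix separately gives about $\ell s$ indices. Selecting them from the stacked matrix may do no better, since $\ell$ matrices of rank $s$ can have a stack of rank $\ell s$. In this paper we determine how much of the factor $\ell$ can be avoided, and at what cost in accuracy.

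The error bounds in [13] and in the randomized variants [5, 22] are stated in terms of generalized singular values or singular values of the stacked matrix. They do not compare $J$ with the best common set. Matakos, Ordozgoiti, and Thejaswi [18] study two matrices under the name fair column subset selection. They approximate, within a factor of about $3/2$, the smallest set that satisfies a sufficient condition on leverage scores, and they leave the case of more matrices open. Song, Vakilian, Woodruff, and Zhou [20] give a method for several groups with $O(s\log s)$ columns and an error factor that grows with $s$ and the number of features. For fixed $\ell$ and large $s$ this exceeds $\ell s$. For two matrices and zero error, Edmonds' matroid intersection theorem [11] solves the problem exactly. The following example shows why that solution does not carry over to approximate rank.

**Example 1.1.** For $\xi\ge1$ and $0\le\zeta\le1/\xi$, let

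$$
A=\begin{bmatrix}1&1/\xi&1/\xi\\0&\zeta&-\zeta\end{bmatrix},\qquad B=\begin{bmatrix}0&1&1\end{bmatrix}.
$$

If $\zeta=0$, the second column spans both matrices, with a coefficient of size $\xi$. If $\zeta>0$, the first column approximates $A$ with error $\sqrt2\,\zeta$. However, each column that is useful for $B$ leaves an error of at least $\xi\zeta/\sqrt2$ in $A$. Sharing a column thus multiplies the error by the size of the coefficient.

We therefore assume that the unknown set of $s$ columns has coefficient matrices of norm at most $\eta$. For the interpolatory projector of [13], this norm is the error constant $\eta_p=\|(Q_k^TP)^{-1}\|$. Table 1 summarizes our results. The upper bounds are Theorems 4.4 and 4.6, and the lower bounds are Theorems 5.2 and 5.4.

*Table 1. The best number of columns attainable in polynomial time, divided by $s$, for large $\eta$. The row $\eta^t$ applies to every error factor between $C\eta^t$ and $c\eta^{t+1}$. The entries for pairs are exact up to an arbitrary $\varepsilon>0$. The constants $C,c$ depend only on $t,\ell,\varepsilon$, and those in $\Theta$ only on $t$.*

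| Error factor | $\ell$ matrices | Two matrices |
|---|---|---|
| $1$ | $\Theta(\ell)$ | $2$ |
| $\eta$ | $\Theta(\ell^{1/2})$ | $3/2$ |
| $\eta^2$ | $\Theta(\ell^{1/3})$ | $4/3$ |
| $\eta^t$ | $\Theta(\ell^{1/(t+1)})$ | $1+1/(t+1)$ |

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The singular values of $W$ are $\psi_1(W)\ge\psi_2(W)\ge\cdots$, continued by zeros. All data matrices are real and have $n\ge2$ columns, indexed by $[n]=\{1,\dots,n\}$. The columns of $A$ are $\mathbf a_i$, and

$$
A_J=A(:,J),\qquad \operatorname{err}(A,J)=\|A-A_JA_J^+A\|_F .
$$

As is customary, the running times of our algorithms refer to exact arithmetic, with the SVD as a basic operation.

**Outline.** Section 2 collects tools for one matrix, and Section 3 develops an index selection procedure for two families of vectors. The algorithms and their error bounds are in Section 4. We prove the lower bounds in Section 5 and conclude in Section 6.

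## 2. Skeletons and soft rank

We use the following result on column selection for a single matrix.

**Proposition 2.1** (Guruswami and Sinop [14]). *Given a matrix $W$ and integers $0\le d\le r$, one can compute in polynomial time a set $J$ with $|J|\le r$ and*

$$
\operatorname{err}(W,J)^2\le\frac{r+1}{r+1-d}\sum_{i>d}\psi_i(W)^2 .
$$

**Corollary 2.2.** *Suppose that the residual $W=(I-A_JA_J^+)A$ is within Frobenius distance $\delta$ of a matrix of rank at most $d$, and let $\gamma>0$. In polynomial time we can add at most $(1+\gamma)d$ indices to $J$ so that the squared error becomes at most $(1+1/\gamma)\delta^2$.*

*Proof.* Apply Proposition 2.1 to $W$ with $r=\lfloor(1+\gamma)d\rfloor$, and use $\operatorname{err}(A,J\cup J')=\operatorname{err}(W,J')$. ∎

**Definition 2.3.** A set $J$ is an *$(\alpha,\kappa)$-skeleton* of $A$ if there is an $X$ with $\|A-A_JX\|_F\le\alpha$ and $\|X\|_F\le\kappa$.

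We measure progress by the *soft rank*

$$
\operatorname{srk}(W)=\sum_i\min\{1,\psi_i(W)^2\}.
$$

It does not increase when $W$ is multiplied by a contraction, and it equals $\|W\|_F^2$ when $\|W\|\le1$. By the Eckart–Young theorem,

$$
\operatorname{srk}(W)\le\operatorname{rank}(Z)+\|W-Z\|_F^2\qquad\text{for every } Z. \tag{2.1}
$$

The next proposition transfers a bound for a skeleton to the whole matrix. Each use of it will cost one factor $\eta$.

**Proposition 2.4.** *Let $J$ be an $(\alpha,\kappa)$-skeleton of $A$, let $G\succeq\tau^2I$ with $\tau>0$, and let $0<\omega\le1$. If $\psi_{b+1}(G^{-1/2}A_J)\le\sigma$, then*

$$
\operatorname{srk}(\omega G^{-1/2}A)\le b+(\omega\sigma\kappa+\alpha/\tau)^2 .
$$

*Proof.* Write $G^{-1/2}A_J=Z+Z'$ with $\operatorname{rank}(Z)\le b$ and $\|Z'\|\le\sigma$. Then

$$
\omega G^{-1/2}A-\omega ZX=\omega Z'X+\omega G^{-1/2}(A-A_JX),
$$

and (2.1) applies. ∎

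## 3. Index selection for two families of vectors

This section is needed only for pairs. It converts two lists of leverage scores into one index set, with almost no loss in size. A real polynomial is called *stable* if it does not vanish when all its variables have positive imaginary part.

**Proposition 3.1** (Anari and Oveis Gharan [1, Thm. 1.1]). *Let $f$ and $g$ be stable multiaffine polynomials in $N$ variables, with nonnegative coefficients $f_T$ and $g_T$, $T\subseteq[N]$. For every $a\in[0,1]^N$,*

$$
\sum_Tf_Tg_T\ \ge\ \prod_ia_i^{a_i}(1-a_i)^{1-a_i}\cdot\inf_{y>0}\frac{f(y)}{\prod_iy_i^{a_i}}\cdot\inf_{y>0}\frac{g(y)}{\prod_iy_i^{a_i}} .
$$

We use this inequality to find a principal submatrix that is nearly well conditioned in two matrices at once. The use of anti-concentration to locate a large minor is related to [10].

**Proposition 3.2.** *Let $0<p<1$ and $\mu>1$. Let $0\preceq P,Q\preceq I$ be $N\times N$ matrices whose diagonal entries are at least $1-p$. A randomized polynomial-time algorithm finds $T\subseteq[N]$ with*

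$$
\mathbb E\,\bigl[N-|T|+m_P+m_Q\bigr]\le pN\Bigl(1+\frac{4\ln(\mathrm e/p)}{\ln\mu}\Bigr),
$$

*where $m_P$ and $m_Q$ count the eigenvalues of $P(T,T)$ and $Q(T,T)$ below $1/\mu$.*

*Proof.* Put $c_T=\det P(T,T)\det Q(T,T)$. Since $c_T\le\mu^{-m_P-m_Q}$, it suffices to achieve

$$
\mathbb E\ln\bigl(\mu^{|T|-N}c_T\bigr)\ge\ln\bigl(\mu^{-pN}(p/\mathrm e)^{4pN}\bigr). \tag{3.1}
$$

We first show that a good set exists. Let $Y=\operatorname{diag}(y)$. The coefficients of $f(y)=\det(I+YP)$ are the principal minors of $P$. This polynomial is stable, because $Y^{-1}+P$ has negative definite imaginary part when all $\operatorname{Im}y_i>0$.

For $y>0$, let $\mathbf v$ be a unit eigenvector of $I+P^{1/2}YP^{1/2}$, and put $\mathbf x=P^{1/2}\mathbf v$. Since $\|\mathbf x\|\le1$, the arithmetic–geometric mean inequality bounds the eigenvalue by

$$
1+\sum_iy_ix_i^2\ge\prod_i(1+y_i)^{x_i^2}.
$$

Multiplying over an orthonormal eigenbasis gives $f(y)\ge\prod_i(1+y_i)^{P_{ii}}\ge\prod_iy_i^{1-p}$.

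Now take $\lambda=\mu/p^3$, $g(y)=\det(I+\lambda YQ)$, and $a_i=1-p$ in Proposition 3.1. As $(1-p)^{1-p}\ge\mathrm e^{-p}$, we obtain

$$
\sum_T\lambda^{|T|-N}c_T\ge\lambda^{-pN}(p/\mathrm e)^{pN}.
$$

Moreover, $\sum_Tp^{N-|T|}=(1+p)^N\le\mathrm e^{pN}$. Hence there is a set $T_*$, of size $r=N-j$ say, with

$$
(\lambda p)^{-j}c_{T_*}\ge\lambda^{-pN}(p/\mathrm e^2)^{pN}. \tag{3.2}
$$

To find a comparable set, draw $\omega_1,\dots,\omega_N$ independently and uniformly from the complex unit circle. For $S\subseteq[N]$, let $H_S$ be the matrix of $r\times r$ minors of

$$
\sum_{i\in S}\omega_i\,P^{1/2}\mathbf e_i\mathbf e_i^TQ^{1/2}.
$$

The number $\|H_S\|_F^2$ is the $r$th elementary symmetric function of the squared singular values of this sum, so it can be computed in polynomial time. By the Cauchy–Binet formula,

$$
H_S=\sum_{T\subseteq S,\ |T|=r}\Bigl(\prod_{i\in T}\omega_i\Bigr)C_T,\qquad\|C_T\|_F^2=c_T, \tag{3.3}
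$$

where the matrices $C_T$ depend neither on $\omega$ nor on $S$.

Jensen's formula gives $\mathbb E\ln|a+b\omega_i|=\ln\max\{|a|,|b|\}$. By induction, the expected log-modulus of a multiaffine polynomial in $\omega$ is at least the log-modulus of each of its coefficients. Applying this to the inner product of $H_{[N]}$ with $C_{T_*}/\|C_{T_*}\|_F$, we get

$$
\mathbb E\ln\|H_{[N]}\|_F^2\ge\ln c_{T_*}.
$$

By (3.3), $\sum_{i\in S}H_{S\setminus\{i\}}=(|S|-r)H_S$. So we can always delete one index and retain a fraction $(|S|-r)/|S|$ of the norm. After $j$ deletions we reach a set $T$ of size $r$ with

$$
c_T\ge\binom Nj^{-2}\|H_{[N]}\|_F^2\ge p^{2j}\mathrm e^{-2pN}\|H_{[N]}\|_F^2 .
$$

Since $\mu^{-j}p^{2j}=(\lambda p)^{-j}$, inequality (3.2) now gives (3.1). The algorithm does not know $r$, so it tries every value and keeps the set with the largest $\mu^{|T|-N}c_T$. ∎

**Proposition 3.3.** *Let $0<\gamma\le1/3$ and $\mu=(2\mathrm e/\gamma^3)^{4/\gamma}$. Suppose that $\nu\ge1$ and*

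$$
\Sigma_x=\sum_{i=1}^n\mathbf x_i\mathbf x_i^T\preceq I,\qquad\Sigma_y=\sum_{i=1}^n\mathbf y_i\mathbf y_i^T\preceq I,\qquad\sum_{i=1}^n\max\{\|\mathbf x_i\|^2,\|\mathbf y_i\|^2\}\le\nu .
$$

*In expected time polynomial in the input size, $\nu$, and $1/\gamma$, we can find a set $J$ and integers $d_x,d_y$ with*

$$
|J|+d_x+d_y\le(1+\gamma)(1+5\gamma)\nu
$$

*and the following property. On a subspace of codimension at most $d_x$ in $\{\mathbf x_i:i\in J\}^\perp$ we have*

$$
\mathbf v^T(I-\Sigma_x)\mathbf v\ge\|\mathbf v\|^2/(2\mu),
$$

*and the same holds with $y$ in place of $x$.*

*Proof.* Choose $z_i\ge\max\{\|\mathbf x_i\|^2,\|\mathbf y_i\|^2\}$ with sum $\nu$. Put $N=\lceil\nu/\gamma^3\rceil$ and $p_0=\nu/N\in[\gamma^3/2,\gamma^3]$. Draw $i_1,\dots,i_N$ independently with probabilities $z_i/\nu$, and let $\widetilde X$ have the columns $(p_0/z_{i_k})^{1/2}\mathbf x_{i_k}$. These columns have squared norm at most $p_0$, and $\mathbb E\widetilde X\widetilde X^T=\Sigma_x$. Therefore

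$$
\mathbb E\|\Sigma_x-\widetilde X\widetilde X^T\|_F^2\le Np_0^2\le\gamma^3\nu .
$$

Let $Z_x$ be the part of the spectral decomposition of $\Sigma_x-\widetilde X\widetilde X^T$ with eigenvalues above $\gamma$. Then $\mathbb E\operatorname{rank}(Z_x)\le\gamma\nu$. The matrix

$$
W=(I-\Sigma_x)+Z_x+\widetilde X\widetilde X^T
$$

satisfies $W\succeq(1-\gamma)I$ and $W\succeq\widetilde X\widetilde X^T$. Hence $P=I-\widetilde X^TW^{-1}\widetilde X$ meets the assumptions of Proposition 3.2 with $p=p_0/(1-\gamma)$. Construct $Z_y$ and $Q$ from the $\mathbf y_i$ with the same sampled indices, and let $T$ be the set given by that proposition. Define

$$
J=\{i_k:k\notin T\},\qquad d_x=m_P+\operatorname{rank}(Z_x),\qquad d_y=m_Q+\operatorname{rank}(Z_y).
$$

Then

$$
\mathbb E(|J|+d_x+d_y)\le\frac{1+\gamma}{1-\gamma}\,\nu+2\gamma\nu\le(1+5\gamma)\nu .
$$

By Markov's inequality, the required size bound holds with probability at least $\gamma/(1+\gamma)$. We repeat until it does.

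At most $m_P$ squared singular values of $W^{-1/2}\widetilde X_T$ exceed $1-1/\mu$. So $m_P$ linear conditions on $\mathbf v$ ensure that $\|\widetilde X_T^T\mathbf v\|^2\le(1-1/\mu)\mathbf v^TW\mathbf v$. If in addition $Z_x\mathbf v=0$ and $\mathbf v\perp\mathbf x_i$ for $i\in J$, then

$$
\mathbf v^T(I-\Sigma_x)\mathbf v=\mathbf v^TW\mathbf v-\|\widetilde X_T^T\mathbf v\|^2\ge\mathbf v^TW\mathbf v/\mu\ge\|\mathbf v\|^2/(2\mu).
$$

The argument for the $\mathbf y_i$ is identical. ∎

## 4. GCUR decompositions with few columns and their approximation properties

### 4.1. Common skeletons

We first define the solutions with which our algorithms compete. Throughout, $s\ge1$ and $t\ge0$ are integers, $\eta\ge1$, and all tolerances are positive. These parameters are part of the input, but the skeletons are unknown.

**Definition 4.1.** The matrices $A^{(1)},\dots,A^{(\ell)}$ have an *$\eta$-stable common skeleton of size $s$* at tolerances $\alpha_1,\dots,\alpha_\ell$ if one set $J_*$ with $|J_*|\le s$ is an $(\alpha_j,\eta\sqrt s)$-skeleton of $A^{(j)}$ for every $j$.

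The bound $\|X\|_F\le\eta\sqrt s$ holds in particular if $\|X\|\le\eta$.

Only the columns need attention. Indeed, a matrix $A$ with a skeleton of size $s$ and tolerance $\alpha$ satisfies $\sum_{i>s}\psi_i(A)^2\le\alpha^2$. Proposition 2.1, applied to $A^T$, then gives a submatrix $R$ of at most $(1+\varepsilon)s$ rows with $\|A-AR^+R\|_F^2\le(1+1/\varepsilon)\alpha^2$. With $C=A_J$ and the middle matrix $M=C^+AR^+$ used in [13], the Pythagorean theorem yields

$$
\|A-CMR\|_F^2\le\operatorname{err}(A,J)^2+(1+1/\varepsilon)\alpha^2. \tag{4.1}
$$

Every bound on $\operatorname{err}$ below is therefore a bound for a decomposition of the form (1.1).

### 4.2. Error bounds for any number of matrices

The algorithm makes $t$ passes. Each pass loses a factor of order $\eta$ in accuracy, and divides a bound on the total soft rank by $\ell^{1/(t+1)}$. What remains is treated separately for each matrix. Put

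$$
\rho=\ell^{1/(t+1)},\quad w=3\eta\sqrt\ell,\quad\tau_j=2\alpha_j\sqrt{\ell/s},\quad N=\lceil16\rho s\rceil,\quad\Delta_h=2s\rho^{\,t+1-h}.
$$

We maintain matrices $G_j\succeq\tau_j^2I$. During pass $h$, and for $U\subseteq[n]$, we write

$$
G_j(U)=G_j+w^{-2h}A^{(j)}_U(A^{(j)}_U)^T .
$$

The demand for column $i$ is $\varphi_i(U)=0$ if $i\in U$, and otherwise

$$
\varphi_i(U)=\sum_{j=1}^\ell\min\bigl\{1,\ w^{-2h}(\mathbf a_i^{(j)})^TG_j(U)^{-1}\mathbf a_i^{(j)}\bigr\}.
$$

**Algorithm 1. Multilevel selection of common columns**

**Input:** $A^{(1)},\dots,A^{(\ell)}$, tolerances $\alpha_j$, and $s,\eta,t$. **Output:** a set $J$.

1. Set $J=\emptyset$ and $G_j=\tau_j^2I$.
2. For $h=0,\dots,t-1$:
   - (a) Give every column weight 1, and put $T=\lceil\ell N\ln(n)/\Delta_h\rceil$.
   - (b) Repeat $T$ times. Let $\pi$ be the normalized weights, and let $U$ be the set of values of $N$ independent draws from $\pi$. Redraw until $\sum_i\pi_i\varphi_i(U)\le4\Delta_h/N$. Record $U$, and multiply the weight of each $i$ by $1+\varphi_i(U)/\ell$.
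   - (c) Take the recorded $U$ that minimizes $\sum_j\operatorname{srk}(w^{-h-1}G_j(U)^{-1/2}A^{(j)})$. Add it to $J$, and replace each $G_j$ by $G_j(U)$.
3. For each $j$, let $d_j$ count the singular values of $w^{-t}G_j^{-1/2}A^{(j)}$ above 1. Extend $J$ for $A^{(j)}$ by Corollary 2.2, with $d=d_j$ and $\gamma=1$. Return the union of these extensions.

Sampling with multiplicative reweighting goes back to Clarkson [7], and step 2(b) is also close in spirit to the stable lotteries of [15]. A similar dependence on the number of passes occurs in streaming set cover [6].

Let

$$
D_h=\sum_j\operatorname{srk}(w^{-h}G_j^{-1/2}A^{(j)}),
$$

evaluated after $h$ passes. The next proposition adapts the symmetry argument of [8].

**Proposition 4.2.** *In pass $h$, every draw of $U$ satisfies $\mathbb E\sum_i\pi_i\varphi_i(U)\le2D_h/(N+1)$.*

*Proof.* Draw $i_0,\dots,i_N$ independently from $\pi$. Let $V$ be their set of values, and let $V_k$ be the set of values when the $k$th draw is omitted. Fix $j$, and put

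$$
\lambda_i=w^{-2h}(\mathbf a_i^{(j)})^TG_j(V)^{-1}\mathbf a_i^{(j)},\qquad W=w^{-h}G_j^{-1/2}A^{(j)}_V .
$$

Then

$$
\sum_{i\in V}\lambda_i=\sum_k\frac{\psi_k(W)^2}{1+\psi_k(W)^2}\le\operatorname{srk}(w^{-h}G_j^{-1/2}A^{(j)}).
$$

Only values that were drawn exactly once contribute to $\sum_k\varphi_{i_k}(V_k)$. For such a value, let $\min\{1,y\}$ be the $j$th term of $\varphi_{i_k}(V_k)$. The Sherman–Morrison formula gives $\lambda_{i_k}=y/(1+y)\ge\frac12\min\{1,y\}$. Hence $\sum_k\varphi_{i_k}(V_k)\le2D_h$. Each of these $N+1$ terms has expectation $\mathbb E\sum_i\pi_i\varphi_i(U)$. ∎

**Proposition 4.3.** *If the matrices have an $\eta$-stable common skeleton $J_*$ of size $s$, then $D_h\le\Delta_h$ for $h=0,\dots,t$.*

*Proof.* Proposition 2.4 with $b=s$ and $\sigma=0$ gives $D_0\le\ell s+s/4\le\Delta_0$.

Assume that $D_h\le\Delta_h$ and $h<t$. By Proposition 4.2, each draw in step 2(b) is accepted with probability at least $1/2$. After $T$ rounds the total weight is at most

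$$
n\exp\Bigl(\frac{4\Delta_hT}{N\ell}\Bigr)\le\exp\Bigl(\frac{5\Delta_hT}{N\ell}\Bigr).
$$

Since $1+x\ge2^x$ on $[0,1]$, the average of $\varphi_i(U)$ over the recorded sets is at most $8\Delta_h/N$, for every $i$. Thus some recorded $U$ satisfies

$$
\sum_{i\in J_*}\varphi_i(U)\le8s\Delta_h/N\le\Delta_{h+1}/2 .
$$

Let $f_j$ be the contribution of matrix $j$ to this sum. Split the columns of $w^{-h}G_j(U)^{-1/2}A^{(j)}_{J_*}$ into $W_1$, indexed by $J_*\cap U$, and the rest, $W_2$. By the definition of $G_j(U)$ we have $\|W_1\|\le1$. Applying (2.1), with $Z$ retaining the columns of norm above 1, gives $\operatorname{srk}(W_2)\le f_j$. So $W_2$ has $b\le f_j$ singular values above 1, and $\psi_{b+1}([W_1\ W_2])\le\sqrt2$. Proposition 2.4 now gives

$$
\operatorname{srk}\bigl(w^{-h-1}G_j(U)^{-1/2}A^{(j)}\bigr)\le f_j+\Bigl(\frac{\sqrt{2s}\,\eta}{w}+\frac{\alpha_j}{\tau_j}\Bigr)^2\le f_j+\frac s\ell .
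$$

Summing over $j$ and using the choice in step 2(c), we find $D_{h+1}\le\Delta_{h+1}/2+s\le\Delta_{h+1}$. ∎

**Theorem 4.4.** *Suppose that $A^{(1)},\dots,A^{(\ell)}$ have an $\eta$-stable common skeleton of size $s$ at tolerances $\alpha_j$. Algorithm 1 runs in expected polynomial time and returns $J$ with*

$$
|J|\le(17t+4)\,\ell^{1/(t+1)}s,\qquad\operatorname{err}(A^{(j)},J)\le4\ell\,(3\sqrt\ell)^t\,\eta^t\alpha_j\quad(j=1,\dots,\ell).
$$

*Proof.* The passes select at most $tN\le17t\rho s$ columns. Step 3 adds at most $2\sum_jd_j\le2D_t\le4\rho s$.

Let $\Pi$ project onto the orthogonal complement of $\operatorname{Range}(A_J^{(j)})$ before step 3. Then $\Pi G_j\Pi=\tau_j^2\Pi$, so $\|\Pi G_j^{1/2}\|\le\tau_j$. In the factorization

$$
\Pi A^{(j)}=w^t\,(\Pi G_j^{1/2})\,(w^{-t}G_j^{-1/2}A^{(j)}),
$$

the last factor is within distance $\sqrt{D_t}$ of a matrix of rank $d_j$. Corollary 2.2 therefore bounds the final squared error by

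$$
2w^{2t}\tau_j^2D_t\le16\ell\rho\,w^{2t}\alpha_j^2\le16\ell^2w^{2t}\alpha_j^2 .\qquad∎
$$

With $t=\lceil\ln\ell\rceil$ and $\ell\ge2$, the number of columns is $O(s\log\ell)$.

### 4.3. Error bounds for matrix pairs

For two matrices we obtain the exact constant, under a weaker assumption. We say that $(A,B)$ satisfies the *split condition* with parameters $(s,\eta,\alpha,\beta)$ if, for every $S\subseteq[n]$, there are an $(\alpha,\eta\sqrt s)$-skeleton $J_A$ of $A$ and a $(\beta,\eta\sqrt s)$-skeleton $J_B$ of $B$ with

$$
|J_A\cap S|+|J_B\setminus S|\le s. \tag{4.2}
$$

A common skeleton satisfies (4.2) with $J_A=J_B=J_*$. For zero tolerances and unrestricted coefficients, the smallest value of the left-hand side is

$$
\operatorname{rank}(A)-\operatorname{rank}(A_{[n]\setminus S})+\operatorname{rank}(B)-\operatorname{rank}(B_S).
$$

In that case Edmonds' theorem [11] says precisely that the split condition yields $s$ columns that span both matrices. We prove the counterpart for positive tolerances.

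Fix $0<\varepsilon\le1$ and put $\gamma=\varepsilon/50$. Let $g$ be the least integer with $(1+\gamma)^g\ge\eta^2/\gamma$, and in this subsection set

$$
w=(1+\gamma)^{g/2}\le8\eta/\sqrt\varepsilon,\qquad\tau_A=\alpha/\sqrt{\gamma s},\qquad\tau_B=\beta/\sqrt{\gamma s}.
$$

Each column has a position $\theta_i\in[0,2t]$. The position determines a weight $u_i$ in $A$ and a weight $v_i$ in $B$: for $k=1,\dots,t$,

$$
(u_i,v_i)=\begin{cases}\bigl(w^{-2(k-1)},\ w^{-2(t+k-1-\theta_i)}\bigr),&2k-2\le\theta_i\le2k-1,\\[2pt]\bigl(w^{-2(\theta_i-k)},\ w^{-2(t-k)}\bigr),&2k-1\le\theta_i\le2k.\end{cases} \tag{4.3}
$$

For $t=0$ both weights are 1. Thus $(u_i,v_i)$ follows a staircase from $(1,w^{-2t})$ to $(w^{-2t},1)$, along which only one weight changes at a time. The ridge leverage scores (cf. [9]) of the weighted matrix $A$ are

$$
\lambda_i^A=u_i\,\mathbf a_i^TG_A^{-1}\mathbf a_i,\qquad G_A=\tau_A^2I+\sum_iu_i\mathbf a_i\mathbf a_i^T .
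$$

We define $\lambda_i^B$ and $G_B$ in the same way from $v_i$ and $\tau_B$.

**Algorithm 2. Staircase selection for a pair**

**Input:** $A,B$, tolerances $\alpha,\beta$, and $s,\eta,t,\varepsilon$. **Output:** a set $J$.

1. Set all $\theta_i=0$.
2. While some $i$ has $\theta_i<2t$ and $\lambda_i^A>(1+\gamma)\lambda_i^B$, increase $\theta_i$ by $1/g$.
3. Apply Proposition 3.3 to $\mathbf x_i=\sqrt{u_i}\,G_A^{-1/2}\mathbf a_i$ and $\mathbf y_i=\sqrt{v_i}\,G_B^{-1/2}\mathbf b_i$, with $\nu$ as in (4.4) below.
4. Extend $J$ by Corollary 2.2, for $A$ with $d=d_x$ and for $B$ with $d=d_y$. Return the union.

Step 2 takes at most $2tgn$ iterations. This step and the counting of levels in the next proof are analogues of the auction for matroid intersection in [4] and of the promotion technique for stable matchings in [16].

**Proposition 4.5.** *Under the split condition, the numbers $z_i=\max\{\lambda_i^A,\lambda_i^B\}$ at the end of step 2 satisfy*

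$$
\sum_iz_i\le\nu:=\frac{t+2}{t+1}\,(1+\gamma)(1+8\gamma)\,s. \tag{4.4}
$$

*Proof.* We have $\lambda_i^A=u_iy/(1+u_iy)$, where $y$ does not depend on $u_i$ and is nonincreasing in the other weights. A similar formula holds for $B$. A move of column $i$ therefore either lowers $\lambda_i^A$ or raises $\lambda_i^B$, by a factor of at most $1+\gamma$. For every other column, it can only raise the score in $A$ or lower the score in $B$. So $\lambda_i^A\ge\lambda_i^B$ holds from the first move of $i$ onward. At termination,

$$
z_i=\lambda_i^A\ \text{ if }\theta_i>0,\qquad z_i\le(1+\gamma)\lambda_i^B\ \text{ if }\theta_i<2t. \tag{4.5}
$$

Next, let $0<\omega\le1$, and suppose that $u_i\le\omega^2$ on a set $H$ and $u_i\ge w^2\omega^2$ outside a set $S$. We claim that every $(\alpha,\eta\sqrt s)$-skeleton $J_A$ satisfies

$$
\sum_{i\in H}\lambda_i^A\le|J_A\cap S|+4\gamma s. \tag{4.6}
$$

The matrix with columns $\mathbf x_i$, $i\in H$, has norm at most 1, and it equals $\omega G_A^{-1/2}A$ times a contraction. So the left-hand side is at most $\operatorname{srk}(\omega G_A^{-1/2}A)$. Moreover, $\|G_A^{-1/2}A_{J_A\setminus S}\|\le1/(w\omega)$. Proposition 2.4 with $b=|J_A\cap S|$ and $\sigma=1/(w\omega)$ gives (4.6). The same estimate holds for $B$.

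Taking $S=[n]$ and $S=\emptyset$ in (4.2) shows that each matrix has a skeleton of size at most $s$. So (4.6), with $H=S=[n]$ and $\omega=1$, gives

$$
\sum_i\lambda_i^A\le(1+4\gamma)s,\qquad\sum_i\lambda_i^B\le(1+4\gamma)s. \tag{4.7}
$$

This proves (4.4) for $t=0$. For $t\ge1$, consider the $t+2$ disjoint classes

$$
\mathcal C_0=\{i:\theta_i=0\},\qquad\mathcal C_k=\{i:2k-2<\theta_i<2k\}\ \ (1\le k\le t),\qquad\mathcal C_{t+1}=\{i:\theta_i=2t\}.
$$

We show that each of them satisfies

$$
\sum_{i\notin\mathcal C_k}z_i\le(1+\gamma)(1+8\gamma)s. \tag{4.8}
$$

For $k=0$ and $k=t+1$ this follows from (4.5) and (4.7). For $1\le k\le t$, take $S=\{i:\theta_i>2k-1\}$ in (4.2). By (4.3):

- $u_i\le w^{-2k}$ if $\theta_i\ge2k$, while $u_i\ge w^{-2(k-1)}$ outside $S$;
- $v_i\le w^{-2(t-k+1)}$ if $\theta_i\le2k-2$, while $v_i\ge w^{-2(t-k)}$ on $S$.

Hence (4.6) and its analogue for $B$ yield

$$
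\sum_{\theta_i\ge2k}\lambda_i^A+\sum_{\theta_i\le2k-2}\lambda_i^B\le|J_A\cap S|+|J_B\setminus S|+8\gamma s\le(1+8\gamma)s .
$$

Together with (4.5), this proves (4.8). Adding the $t+2$ inequalities (4.8) counts every $z_i$ at least $t+1$ times. ∎

**Theorem 4.6.** *Suppose that $(A,B)$ satisfies the split condition, for instance because it has an $\eta$-stable common skeleton of size $s$. Algorithm 2 returns $J$ with*

$$
|J|\le\Bigl(1+\frac1{t+1}+\varepsilon\Bigr)s,\qquad\max\Bigl\{\frac{\operatorname{err}(A,J)}\alpha,\frac{\operatorname{err}(B,J)}\beta\Bigr\}\le C_\varepsilon\Bigl(\frac8{\sqrt\varepsilon}\Bigr)^t\eta^t,
$$

*where $C_\varepsilon=(2/\varepsilon)^{O(1/\varepsilon)}$ depends only on $\varepsilon$. The expected time is polynomial in the dimensions, $s$, $t$, $\log\eta$, and $1/\varepsilon$.*

*Proof.* We have $\Sigma_x=I-\tau_A^2G_A^{-1}\preceq I$ and $\|\mathbf x_i\|^2=\lambda_i^A$, and similarly for $B$. By Proposition 4.5, step 3 is therefore justified. The final number of columns is at most

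$$
(1+\gamma)^2(1+5\gamma)\nu\le\frac{t+2}{t+1}\,\mathrm e^{16\gamma}s\le\Bigl(\frac{t+2}{t+1}+\varepsilon\Bigr)s .
$$

Let $J$ be the set after step 3, and multiply the subspace of Proposition 3.3 by $G_A^{-1/2}$. This gives a subspace of codimension at most $d_x$ in $\operatorname{Range}(A_J)^\perp$ on which $\mathbf v^TG_A\mathbf v\le2\mu\tau_A^2\|\mathbf v\|^2$. Let $\Pi$ be its orthogonal projector. Since $u_i\ge w^{-2t}$,

$$
\|\Pi A\|_F^2\le w^{2t}\sum_i\|\Pi G_A^{1/2}\mathbf x_i\|^2\le2\mu\tau_A^2\,\nu\,w^{2t}.
$$

The residual $(I-A_JA_J^+)A$ differs from $\Pi A$ by a matrix of rank at most $d_x$. As $\nu\le3s$, Corollary 2.2 bounds the final squared error by $12\mu\gamma^{-2}w^{2t}\alpha^2$. The same argument applies to $B$, so we may take $C_\varepsilon=\sqrt{12\mu}/\gamma$. ∎

The next example shows that no argument, efficient or not, can derive a better trade-off from the split condition.

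**Example 4.7.** Let $q\ge1$ and $\xi\ge1$. In $\mathbb R^{q+1}$, put $\mathbf f_h=\mathbf e_{h+1}$ for $h<q$ and $\mathbf f_q=\xi^{-q}\mathbf e_{q+1}$. For $h=1,\dots,q$, the matrices have three columns:

$$
A:\quad\mathbf e_h,\quad\xi^{-1}\mathbf e_h+\mathbf f_h,\quad\xi^{-1}\mathbf e_h-\mathbf f_h;\qquad\qquad B:\quad0,\quad\mathbf e_h,\quad\mathbf e_h .
$$

Call the last two columns of a triple twins. The split condition holds with $s=q$, $\eta=\sqrt5\,\xi$, and $\alpha=\beta=\sqrt2\,\xi^{-q}$. Indeed, if neither twin is in $S$, put both in $J_A$ and one in $J_B$. Otherwise, put a twin from $S$ in $J_B$ and the first column in $J_A$. Each triple contributes at most 1 to (4.2). The set $J_A$ reproduces $\mathbf e_1,\dots,\mathbf e_q$ with a coefficient matrix of 2-norm at most $\xi$, and the first $q$ rows of $A$ have squared Frobenius norm at most $5q$.

Now let $|J|<(1+1/q)s$, that is, $|J|\le q$. If $J$ misses a pair of twins, then $\operatorname{err}(B,J)\ge\sqrt2$. Otherwise $J$ consists of one twin from each triple. In that case $A_J$ is orthogonal to a vector $\mathbf y$ with $|y_h|=\xi^{1-h}$ for $h\le q$ and $|y_{q+1}|=1$, so $\operatorname{err}(A,J)\ge1/\sqrt{q+1}$. In both cases the error factor is at least of order $\eta^q$. With $q=t+1$, any ratio below $1+1/(t+1)$ thus costs a further factor $\eta$.

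## 5. Lower bounds

We now show that efficient algorithms cannot do better even when a common skeleton exists. The problem $\mathrm{GAP}(\ell,\eta,r,f)$ has as input $\ell$ rational matrices, a size $s$, and a tolerance $\alpha$. It asks us to distinguish two cases:

- **Yes:** there is an $\eta$-stable common skeleton of size $s$, with all tolerances equal to $\alpha$.
- **No:** every $J$ with $|J|\le rs$ has $\max_j\operatorname{err}(A^{(j)},J)>f\alpha$.

An algorithm that guarantees $rs$ columns and error factor $f$ would decide this problem.

Our reductions chain $q$ layers as in Example 4.7. The closest earlier construction is that of Bansal and Xu [3] for experimental design, in which one violated constraint squares the size of a coefficient. Here the amplification must occur $q$ times, and it must survive many additional columns.

### 5.1. A chain of label cover instances

A *label cover* instance is a bipartite multigraph with $K$ edges and no isolated vertices, together with a map $\pi_e:[R]\to[R]$ for each edge. A labeling $b$ of the vertices satisfies $e=(u,v)$ if $\pi_e(b(u))=b(v)$. The PCP and parallel repetition theorems [2, 19] give the following statement; see [12] for bounded degrees.

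*For every $\vartheta>0$ there are constants $R$ and $\Delta$ such that, for instances with degrees at most $\Delta$, it is NP-hard to distinguish the case in which all edges can be satisfied from the case in which at most $\vartheta K$ can.*

We call instances of the second kind *unsatisfiable*. Suppose that some vertices of such an instance are given lists of at most $k$ labels. Choosing labels at random from the lists shows that

$$
\text{at most }\vartheta k^2K\text{ edges can be satisfied by a pair of listed labels.} \tag{5.1}
$$

Fix $\delta$ with $1/\delta$ a positive integer. By repeating every edge $1/\delta$ times and enlarging $\Delta$, we may assume that $L_v=\delta\deg(v)$ is an integer for every vertex $v$.

An *option* is a pair $(e,a)$ with $e=(u,v)$ and $a\in[R]$. It *uses* the two vertex–label pairs $(u,a)$ and $(v,\pi_e(a))$. We define two matrices whose columns are indexed by the options.

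- The matrix $\Omega$ has $K$ rows, and its column $(e,a)$ is the unit vector of $e$.
- The matrix $\Gamma$ has a block of $L_v$ rows for every pair $(v,b)$. In this block, the $k$th option that uses $(v,b)$ has the vector $(k,k^2,\dots,k^{L_v})^T$. The other options have zeros.

All minors of a generalized Vandermonde matrix with distinct positive nodes are nonzero. Hence any $L_v$ vectors, taken from the nonzero columns of a block and the unit vectors of $\mathbb R^{L_v}$, are linearly independent.

For $h=1,\dots,q$, layer $h$ consists of a constant number of disjoint copies of the instance. It has $K_h$ edges, where $K_1=K$, and matrices $\Omega_h$ and $\Gamma_h$. We will choose $K_{q+1}=O(K)$ and integer matrices $\Phi_h$ with $K_{h+1}$ rows, whose columns are indexed by the rows of $\Gamma_h$. Let $E_h$ embed $\mathbb R^{K_h}$ into $\mathbb R^{K_1}\oplus\dots\oplus\mathbb R^{K_{q+1}}$. For $\xi\ge1$, define

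$$
Z_h=E_{h+1}\Phi_h\ \ (h<q),\qquad Z_q=\xi^{-q}E_{q+1}\Phi_q,\qquad Y_h=\xi^{-1}E_h\Omega_h+Z_h\Gamma_h,
$$

$$
\mathcal A=[\,E_1\ \ Y_1\ \ Z_1\ \ \cdots\ \ Y_q\ \ Z_q\,].
$$

A column of $Z_h$ in the block $(v,b)$ is also said to use $(v,b)$, and its vector there is the corresponding unit vector. Given a set of selected columns, a pair $(v,b)$ is *popular* if more than $L_v$ of them use it.

In this section, constants are independent of $K$ and $\xi$. The matrices $\Omega_h,\Gamma_h,\Phi_h$ will have bounded entries and boundedly many nonzeros in each row and column. Their 2-norms are therefore bounded.

**Proposition 5.1.** *There is an integer constant $C_1$ such that the following holds with $\eta=C_1\xi$ and $\alpha=C_1\xi^{-q}\lceil\sqrt K\rceil$.*

*(i) If all edges can be satisfied, then a set $J$ with $(1+2\delta)K_h$ columns from each $[Y_h\ Z_h]$ has $\|\mathcal A-\mathcal A_JX\|_F\le\alpha$ for some $X$ with $\|X\|\le\eta$.*

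*(ii) Let $c_1>0$ be a constant. Suppose that $\operatorname{Range}(\mathcal A_J)^\perp$ has a subspace of dimension at least $c_1K$ whose elements $\mathbf y=(\mathbf y_1,\dots,\mathbf y_{q+1})$ satisfy $\|\mathbf y_1\|\ge c_1\|\mathbf y\|$. Then $\operatorname{err}(\mathcal A,J)>c\,\eta^q\alpha$ for a constant $c>0$.*

*Proof.* (i) Let $P_h$ select the options of a satisfying labeling $b$, one for each edge. Then $\Omega_hP_h=I$, and so

$$
E_h=\xi\,Y_hP_h-\xi\,Z_h\Gamma_hP_h .
$$

The right-hand side involves $K_h$ columns of $Y_h$, and the $\sum_vL_v=2\delta K_h$ columns of $Z_h$ that use the pairs $(v,b(v))$. These columns thus reproduce $[E_1\cdots E_q]$ with a coefficient matrix of norm $O(\xi)$. Finally, $\mathcal A=[E_1\cdots E_q]\mathcal A'+E_{q+1}\mathcal A''$ with $\|\mathcal A'\|=O(1)$ and $\|\mathcal A''\|_F=O(\xi^{-q}\sqrt K)$.

(ii) Since $E_1$ is a submatrix of $\mathcal A$, we have $\|\mathcal A^T\mathbf y\|\ge\|\mathbf y_1\|$. Summing over an orthonormal basis of the subspace gives $\operatorname{err}(\mathcal A,J)^2\ge c_1^3K$. On the other hand, $\eta^q\alpha=O(\sqrt K)$. ∎

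### 5.2. Any number of matrices

**Theorem 5.2.** *Let $q\ge1$ and $\ell\ge2^q$. There are $c,\eta_0>0$, depending only on $q$ and $\ell$, such that*

$$
\mathrm{GAP}\Bigl(\ell,\ \eta,\ \frac{\ell^{1/q}}{48\,q\,2^q},\ c\,\eta^q\Bigr)
$$

*is NP-hard for every rational $\eta\ge\eta_0$.*

*Proof.* Let $\rho$ be the largest even integer not exceeding $\ell^{1/q}$, so that $\rho\ge\ell^{1/q}/2$. Take

$$
\delta=1,\qquad\vartheta=2^{-q-2}\rho^{-2},\qquad K_h=\rho^{h-1}K\quad(1\le h\le q+1).
$$

*The matrices $\Phi_h$.* Partition the $K_{h+1}$ coordinates into groups of size $\rho\deg(v)/2$, one for each vertex $v$ of layer $h$. Let $\Phi_h$ be block diagonal. Its block $\Phi^{(v)}$ has the rows in the group of $v$ and the $RL_v$ columns that belong to $v$.

Consider the block diagonal matrices $W$ that have, for each label, a block of $L_v$ rows and at most $L_v$ independent columns. These columns are taken from the unit vectors and the vectors $(k,\dots,k^{L_v})^T$ with $k\le R\Delta$. We require that

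$$
\Phi^{(v)}(F,:)\,W\text{ has full column rank whenever } W \text{ has at most }|F|\text{ columns.} \tag{5.2}
$$

These are finitely many conditions, and each holds outside the zero set of a nonzero polynomial. So a fixed integer matrix, depending only on $\deg(v)$, satisfies all of them. We set $\eta_0=C_1$ and $\xi=\eta/C_1$.

*The instance.* Take a complete $\rho$-ary tree of height $q$. Each leaf owns a copy of the column indices of $E_1$. Each node at height $h\ge1$ owns a copy of the column indices of $[Y_h\ Z_h]$. Every leaf gives one matrix, which equals $\mathcal A$ on the indices along its path to the root and is zero elsewhere. The remaining $\ell-\rho^q$ matrices are zero. Put

$$
s=\sum_{h=1}^q\rho^{q-h}\cdot3K_h=3q\rho^{q-1}K .
$$

If all edges can be satisfied, Proposition 5.1(i) gives a Yes instance.

Suppose now that the label cover instance is unsatisfiable, and that $|J|\le\ell^{1/q}s/(48q2^q)$. Then $|J|\le2^{-q-3}\rho^qK$. For a leaf, let $n_h$ count the selected indices at height $h$ on its path. The average of $\sum_{h=0}^qn_h/K_{h+1}$ over the leaves is $|J|/(\rho^qK)$. We fix a leaf for which this sum is at most $2^{-q-3}$, and work in its copy of $\mathcal A$.

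*Blocked edges.* We define sets $\mathcal B_h\subseteq[K_h]$ for decreasing $h$, starting from $\mathcal B_{q+1}=\emptyset$. A vertex $v$ of layer $h$ is *overloaded* if the selected columns that use pairs at $v$ outnumber the coordinates of its group outside $\mathcal B_{h+1}$. An edge belongs to $\mathcal B_h$ if it has an overloaded endpoint, or if one of its selected options uses two popular pairs.

The degrees of the overloaded vertices sum to at most $(2/\rho)(2n_h+|\mathcal B_{h+1}|)$. Every other vertex has at most $\rho$ popular labels. By (5.1), the fractions $b_h=|\mathcal B_h|/K_h$ therefore satisfy

$$
b_h\le4n_h/K_{h+1}+2b_{h+1}+\vartheta\rho^2 .
$$

It follows that

$$
b_1+n_0/K\le2^{q+1}\cdot2^{-q-3}+2^q\vartheta\rho^2=1/2 .
$$

So the vectors $\mathbf y_1$ that vanish on $\mathcal B_1$ and on the selected columns of $E_1$ form a space of dimension at least $K/2$.

*Extension to the next layer.* Let $\mathbf y_h$ vanish on $\mathcal B_h$. We construct $\mathbf y'\in\mathbb R^{K_{h+1}}$, vanishing on $\mathcal B_{h+1}$, such that $\mathbf g=\Phi_h^T\mathbf y'$ is zero at the selected columns of $Z_h$ and

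$$
(\Gamma_h^T\mathbf g)(e,a)=-\mathbf y_h(e)\qquad\text{for every selected option }(e,a). \tag{5.3}
$$

Set $\mathbf y'=0$ on the groups of overloaded vertices. At the other vertices, require $\mathbf g$ to vanish on the blocks of popular pairs. On the block of an unpopular pair, we prescribe the inner product of $\mathbf g$ with the vector of each selected column that uses it. Every selected option of an edge $e\notin\mathcal B_h$ uses an unpopular pair at a vertex that is not overloaded. At one such pair we prescribe the value $-\mathbf y_h(e)$. All other prescribed values are zero. These requirements imply (5.3), also for $e\in\mathcal B_h$, where $\mathbf y_h(e)=0$.

At a vertex that is not overloaded, the requirements form a linear system with matrix $(\Phi^{(v)}(F,:)W)^T$, where $F$ is the group of $v$ minus $\mathcal B_{h+1}$. The number of equations is at most the number of selected columns that use pairs at $v$, and hence at most $|F|$. By (5.2) the system is solvable. Only finitely many system matrices occur, so the minimum-norm solutions give a linear map $\mathbf y_h\mapsto\mathbf y'$ whose norm is at most a constant $C_2$.

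Put $\mathbf y_{h+1}=\mathbf y'/\xi$ for $h<q$, and $\mathbf y_{q+1}=\xi^{q-1}\mathbf y'$ for $h=q$. The resulting vector $\mathbf y$ depends linearly on $\mathbf y_1$ and is orthogonal to all selected columns. Moreover,

$$
\|\mathbf y_h\|\le(C_2/\xi)^{h-1}\|\mathbf y_1\|\quad(h\le q),\qquad\|\mathbf y_{q+1}\|\le C_2^q\|\mathbf y_1\| .
$$

Proposition 5.1(ii) shows that we have a No instance. ∎

With $q=t+1$, this shows that the factor $\ell^{1/(t+1)}$ in Theorem 4.4 is optimal.

### 5.3. Matrix pairs

To obtain the exact constant for pairs, all layers must have the same size. We take $K_h=K$ for all $h$, so that $\Omega_h=\Omega$ and $\Gamma_h=\Gamma$, and we use one random matrix $\Phi_h=\Phi$. Consider its entry in row $e$ and in a column of the block $(v,b)$. If $v$ is an endpoint of $e$, this entry is uniform in $\{1,\dots,Q\}$, and otherwise it is zero. The entries are independent.

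**Proposition 5.3.** *Let $\vartheta=\delta^3$, and let the instance be unsatisfiable. There are constants $Q$ and $c_2>0$ such that the following holds with probability at least $9/10$. For every matrix $P$ that selects one option for each edge, at most $3\delta K$ singular values of the $K\times K$ matrix $F=\Phi\Gamma P$ are below $c_2$.*

*Proof.* Fix $P$. Every vertex has at most $1/\delta$ popular labels. By (5.1), all but $\delta K$ of the selected options use an unpopular pair. Assign one such pair to each of them.

First regard the random entries of $\Phi$ as indeterminates. The vectors of the selected options at an unpopular pair are independent. So we can specialize that block of $\Phi$ to send each assigned option to the unit vector of its edge, and the other selected options to zero. We set the popular blocks to zero. This makes $F$ diagonal with at least $(1-\delta)K$ ones. The generic rank of $F$ is therefore at least $(1-\delta)K$.

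Now substitute the random values one at a time. Each indeterminate occurs in only one row of $F$, so every minor is affine in it. A substitution thus lowers the rank by at most one, and does so with conditional probability at most $1/Q$. There are at most $2R\Delta K$ indeterminates and $R^K$ choices of $P$. The probability that some $F$ has rank below $(1-2\delta)K$ is therefore at most

$$
\bigl(R\,2^{2R\Delta}Q^{-\delta}\bigr)^K,
$$

which is at most $1/10$ for a large constant $Q$.

We finish with an integrality argument as in Lück [17]. We have $\|F\|\le C_3$ for a constant $C_3\ge1$. The product of the nonzero eigenvalues of $F^TF$ is a positive integer, so the product of the nonzero singular values of $F$ is at least 1. Hence at most $\delta K$ of them are below $c_2=C_3^{-1/\delta}$. ∎

**Theorem 5.4.** *Let $q\ge1$ and $0<\varepsilon<1/q$. There are $c,\eta_0>0$, depending only on $q$ and $\varepsilon$, such that for every rational $\eta\ge\eta_0$ the problem*

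$$
\mathrm{GAP}\bigl(2,\ \eta,\ 1+1/q-\varepsilon,\ c\,\eta^q\bigr)
$$

*has no randomized polynomial-time algorithm unless NP ⊆ BPP.*

*Proof.* Choose $\delta\le\varepsilon/8$ and $\vartheta=\delta^3$. We may assume that $C_1\ge\sqrt R$, and we set $\eta_0=C_1$ and $\xi=\eta/C_1$. Let

$$
A=\mathcal A,\qquad B=\lceil\sqrt K\rceil\,[\,0\ \ E_1\Omega\ \ 0\ \ \cdots\ \ E_q\Omega\ \ 0\,],\qquad s=q(1+2\delta)K .
$$

If all edges can be satisfied, the set of Proposition 5.1(i) reproduces $B$ exactly, with a coefficient matrix of norm $\sqrt R$. So we have a Yes instance.

Suppose that the label cover instance is unsatisfiable and that the event of Proposition 5.3 occurs. Let $|J|\le(1+1/q-\varepsilon)s$. If $J$ contains no option of some edge in some layer, then $\operatorname{err}(B,J)\ge\sqrt K>c\eta^q\alpha$ for small $c$.

Otherwise, $J$ contains one option for each edge in each layer, selected by matrices $P_1,\dots,P_q$. Besides these, it has at most $(1-q\varepsilon+4q\delta)K$ further indices. Put $F_h=\Phi\Gamma P_h$. For $\mathbf z_{q+1}\in\mathbb R^K$, define

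$$
\mathbf z_h=-F_h^T\mathbf z_{h+1},\qquad\mathbf y_h=\xi^{1-h}\mathbf z_h\quad(h=q,\dots,1),\qquad\mathbf y_{q+1}=\mathbf z_{q+1}.
$$

Then $(Y_hP_h)^T\mathbf y=\xi^{-h}(\mathbf z_h+F_h^T\mathbf z_{h+1})=0$ for every $h$, and $\|\mathbf y\|=O(\|\mathbf z_{q+1}\|)$.

Require each $\mathbf z_{h+1}$ to be orthogonal to the left singular vectors of $F_h$ with singular values below $c_2$. These are at most $3q\delta K$ linear conditions, and they imply $\|\mathbf y_1\|\ge c_2^q\|\mathbf z_{q+1}\|$. Require also that $\mathbf y$ be orthogonal to the further selected columns. A subspace of dimension at least

$$
(q\varepsilon-7q\delta)K\ge q\varepsilon K/8
$$

remains. By Proposition 5.1(ii), we have a No instance. ∎

With $q=t+1$, this matches Theorem 4.6.

Both lower bounds remain valid for tall matrices of full column rank, which covers the setting of [13]. To see this, append a sufficiently small multiple of $I_n$ below each matrix, double $\alpha$, and halve $c$. A Yes instance stays a Yes instance, and appending rows cannot decrease any error.

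## 6. Conclusions

We have determined how far the sharing of columns in a GCUR decomposition can be exploited in polynomial time. The answer is governed by the norm $\eta$ of the interpolation coefficients, and it changes at the integer powers of $\eta$. An error factor of order $\eta^t$ reduces the overhead of separate selection from $\ell$ to order $\ell^{1/(t+1)}$. For pairs it reduces the overhead from $2$ to $1+1/(t+1)$. No further reduction is possible before the error factor reaches order $\eta^{t+1}$. For pairs, the same staircase describes what remains of Edmonds' theorem when rank is replaced by approximate rank.

Several questions remain. The error constants are independent of the dimensions but large, in particular $C_\varepsilon$, and we have not studied rounding errors or practical performance. For $\ell\ge3$, the upper and lower bounds on the number of columns differ by a factor that depends on $t$. Finally, it would be of interest to derandomize the two algorithms and the reduction for pairs.

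## References

[1] N. Anari and S. Oveis Gharan, A generalization of permanent inequalities and applications in counting and optimization, STOC 2017; arXiv:1702.02937.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

[3] N. Bansal and Y. Xu, Hardness of A/E-design under partition constraints, arXiv:2608.05468.

[4] J. Blikstad and T.-W. Tu, Efficient matroid intersection via a batch-update auction algorithm, arXiv:2410.14901.

[5] Z. Cao, Y. Wei, and P. Xie, Randomized GCUR decompositions, arXiv:2301.13163.

[6] A. Chakrabarti and A. Wirth, Incidence geometries and the pass complexity of semi-streaming set cover, SODA 2016.

[7] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, Uniform sampling for matrix approximation, ITCS 2015.

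[9] M. B. Cohen, C. Musco, and C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, SODA 2017.

[10] J. B. Ebrahimi, D. Straszak, and N. K. Vishnoi, Subdeterminant maximization via nonconvex relaxations and anti-concentration, FOCS 2017.

[11] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

[12] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998).

[13] P. Y. Gidisu and M. E. Hochstenbach, A generalized CUR decomposition for matrix pairs, SIAM J. Math. Data Sci. 4 (2022); arXiv:2107.03126.

[14] V. Guruswami and A. K. Sinop, Optimal column-based low-rank matrix reconstruction, SODA 2012.

[15] Z. Jiang, K. Munagala, and K. Wang, Approximately stable committee selection, STOC 2020.

[16] Z. Király, Better and simpler approximation algorithms for the stable marriage problem, Algorithmica 60 (2011).

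[17] W. Lück, Approximating L²-invariants by their finite-dimensional analogues, Geom. Funct. Anal. 4 (1994).

[18] A. Matakos, B. Ordozgoiti, and S. Thejaswi, Fair column subset selection, KDD 2024; arXiv:2306.04489.

[19] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

[20] Z. Song, A. Vakilian, D. P. Woodruff, and S. Zhou, On socially fair low-rank approximation and column subset selection, arXiv:2412.06063.

[21] D. C. Sorensen and M. Embree, A DEIM induced CUR factorization, SIAM J. Sci. Comput. 38 (2016).

[22] G. Zhang, H. Li, and Y. Wei, CPQR-based randomized algorithms for generalized CUR decompositions, arXiv:2303.06958.
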